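# Identifiable Factorization of World Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored world model divides its latent state into four blocks, according to whether a variable responds to actions and whether it affects rewards. Theorem 1 of Liu et al. (2023) asserts that an invertibility assumption and a Jacobian span assumption make all four blocks identifiable. We show that this is false as stated: both assumptions can hold while none of the four blocks is identified. We then give a short, elementary proof of a corrected theorem. The original assumptions identify the full state and its reward-relevant part, and in general no other union of blocks. Two further conditions give the full four-block conclusion, and neither can be dropped. The proof uses one lemma on triangular Jacobians and two ways of dividing the change-of-variables formula.

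## 1 Introduction

An agent that learns from images should be able to separate what it can influence, and what matters for its task, from everything else. Liu et al. [1] formalize this with four categories of latent variables. Their main theorem states that each category can be recovered up to an invertible map.

We consider two questions. (1) What do the assumptions of that theorem identify? (2) What is a short route to all four blocks? The argument in [1] identifies the controllable part and the reward-relevant part, extracts their intersection by a measure-theoretic contradiction, and then passes to complements. Its first and last steps fail. Dependence of every coordinate of a block on the action does not identify that block. Identifying a vector and one part of it does not identify the remaining part.

**We do not prove the theorem as printed, because it is false** (Proposition 2). We prove the strongest statement about unions of blocks that its assumptions allow, and we obtain its entire conclusion under two added conditions (Theorem 1). The proof needs no intersection argument. Dividing transition densities across two actions isolates both controllable blocks at once. Dividing a joint density by a marginal then isolates the other two. No external identifiability result is used.

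## 2 Four Blocks of Latent State Variables

Write $s_t=(s^1_t,s^2_t,s^3_t,s^4_t)$, with the blocks numbered as in [1]:

- Type 1: $s^1=s^{ar}$ is controllable and reward-relevant.
- Type 2: $s^2=s^{\bar ar}$ is uncontrollable and reward-relevant.
- Type 3: $s^3=s^{a\bar r}$ is controllable and reward-irrelevant.
- Type 4: $s^4=s^{\bar a\bar r}$ is uncontrollable and reward-irrelevant.

Put $s^r=(s^1,s^2)$ and $s^{\bar r}=(s^3,s^4)$. Block $k$ ranges over a connected open set $\mathcal S_k\subseteq\mathbb R^{d_k}$, with $d_k\ge1$. The transition density of [1] is

$$
p(s_t\mid s_{t-1},a_{t-1})=p_1(s^1_t\mid s^r_{t-1},a_{t-1})\,p_2(s^2_t\mid s^r_{t-1})\,p_3(s^3_t\mid s_{t-1},a_{t-1})\,p_4(s^4_t\mid s_{t-1}).\tag{1}
$$

The observation $o_t$ and the discounted return $R_t=\sum_{j\ge0}\gamma^jr_{t+j}$ satisfy

$$
[o_t,R_t]=f(s_t,\eta_t),\qquad o_t=f_1(s_t),\qquad R_t=f_2(s^r_t,\eta_t),\tag{2}
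$$

where the residual $\eta_t$ also ranges over a connected open set. As the graph and the definition of the types in [1] indicate, every state coordinate enters $f_1$, and every coordinate of $s^r$ enters $f_2$. That is, the corresponding partial derivative is not identically zero.

A *context* is a point $c$ in the support of $(s_{t-1},a_{t-1})$ for some $t$. We take the densities $p_k(\cdot\mid c)$ to be positive, continuously differentiable in the new state, and jointly continuous in the new state and $c$. This regularity is not needed for part (i) of Theorem 1.

Two notions describe how a block responds to its context. A *contrast* of block $k$ is a function

$$
L_k=\log p_k(\cdot\mid c)-\log p_k(\cdot\mid c').
$$

It is an *action contrast* if $c$ and $c'$ have the same previous state. A family of contrasts *spans* if its gradients span $\mathbb R^{d_k}$ at each point of a dense subset of $\mathcal S_k$.

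Block $k$ is *rigid* if the following holds. Whenever $(\varphi_\tau)_{\tau\in\mathbb R}$ is a smooth family of diffeomorphisms of $\mathcal S_k$, with $\varphi_0=\mathrm{id}$, that preserves the law $p_k(\cdot\mid c)$ for every context $c$, all the $\varphi_\tau$ are the identity.

**Proposition 1.** *A block is rigid if it is one-dimensional or if its contrasts span.*

## 3 Identifiability Theory

An *estimated model* is a second model of the form (1)–(2), marked with hats. It has the same dimensions and regularity as the true model, and it gives the same law to the sequence of observations, actions and rewards. As in [1], $\hat f$ is a diffeomorphism onto the image of $f$. Thus $z=(s,\eta)$ and $\hat z=(\hat s,\hat\eta)$ are related by $\hat z=\hat f^{-1}(f(z))$.

**Definition 1 (Blockwise Identifiability).** A block, or a union of blocks, $x$ is *identified* if $\hat x=h(x)$ for a one-to-one map $h$.

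In our positive results $h$ is a diffeomorphism. In our counterexamples $\hat x$ is not a function of $x$ at all.

**Notations.** The support of a matrix-valued function is its set of entries that are not identically zero. Let $\mathcal F_i$ and $\hat{\mathcal F}_i$ be the supports of row $i$ of $J_f$ and $J_{\hat f}$. Let $\mathbb R_D$ be the space of row vectors vanishing outside $D$. In [1], the matrix $T$ below has the support of $\partial z/\partial\hat z$ in one place and of $\partial\hat z/\partial z$ in another. We let $\mathcal T$ be either support, and all our results hold for both choices.

**Theorem 1.** *Consider the following assumptions on a model of Section 2 and an estimated model.*

- *A1. The map $f$ is a diffeomorphism onto its image.*
- *A2. For each row $i$ there are $|\mathcal F_i|$ points $z^{(l)}$ and a matrix $T$ with support $\mathcal T$ such that the vectors $J_f(z^{(l)})_{i,:}$ span $\mathbb R_{\mathcal F_i}$, and $[J_f(z^{(l)})T]_{i,:}\in\mathbb R_{\hat{\mathcal F}_i}$ for every $l$.*
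- *A3. For each of blocks 1 and 3, the action contrasts span.*
- *A4. Blocks 2 and 4 are rigid.*

*Then:*

*(i) Under A1 and A2, $s$ and $s^r$ are identified.*

*(ii) Under A1–A3, $s^{ar}$ and $s^{a\bar r}$ are also identified.*

*(iii) Under A1–A4, all four blocks are identified.*

A1 and A2 are the assumptions of [1]. The printed A2 has a row subscript $j\in\mathcal F_i$ in its last clause. We read it as $i$, as in the proof in [1] and in [2], where the assumption also appears. Our counterexamples satisfy both readings.

A3 and A4 are the additions, and they concern only the true dynamics. Suppose that $s^k_t=m_k(c)+\varepsilon_t$ with $\varepsilon_t\sim N(0,\Sigma_k)$. Then

$$
\nabla L_k=\Sigma_k^{-1}\big(m_k(c)-m_k(c')\big).
$$

In this case A3 says that changing the action can move the mean of each controllable block in a spanning set of directions. A4 holds if changing the previous state does the same for each uncontrollable block. The previous state may vary from one action contrast to another, so A3 does not require many actions. Coordinates within a block may be dependent. The proof is in Appendix A.2.

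## 4 World Models without Identifiable Factorization

### 4.1 Counterexamples

**Proposition 2.** *There are pairs of a true and an estimated model such that:*

*(a) A1, A2 and A4 hold, and none of the four blocks is identified.*

*(b) A1, A2 and A3 hold, and neither $s^4$ nor $s^{\bar r}$ is identified.*

*Among nonempty unions of blocks, only $s^r$ and $s$ are always identified under A1 and A2.*

In (a), the action moves both coordinates of each controllable block, but only along one direction. The orthogonal direction can then be mixed with an uncontrollable block. This refutes Step 1 of the proof in [1]. The two decoders have the same Jacobian support, so a penalty on that support cannot distinguish them.

In (b), the fourth block is rotationally symmetric, and the estimated model rotates it through an angle that depends on $s^1$. The other three blocks are recovered exactly. This refutes Step 4 of the proof in [1].

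### 4.2 Necessity of the Added Assumptions

The same mechanisms work beyond these examples.

**Proposition 3.** *Assume A1. In each of the following cases, some estimated model identifies $s$ and $s^r$ but not $s^k$.*

*(a) $k\in\{2,4\}$ and block $k$ is not rigid.*

*(b) $k\in\{1,3\}$, blocks $k$ and $k+1$ have additive Gaussian noise with constant covariance, every state–action pair is a context, and the action contrasts of block $k$ do not span.*

The proof of Theorem 1 uses A2 only to obtain part (i). Once A2 is replaced by that consequence, A4 is therefore necessary for the four-block conclusion, and A3 is necessary in the additive Gaussian case. We do not claim that A2 itself holds for every pair constructed in Proposition 3.

## 5 Related Work

**Identifiability in RL.** The model and the intended conclusion are due to Liu et al. [1]. Cao et al. [3] separate state from noise without subdividing the state. Wang and Huang [4] identify language-controlled components of a world model, under a rank condition like A3 and conditional independence of individual coordinates. We are not aware of an earlier counterexample to the theorem of [1].

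**Identifiability in Causal Representation Learning.** Step 1 of our proof condenses the support argument of Kong et al. [2], which builds on [5, 6] and is also used in [1]. Zheng et al. [7] develop a broader theory of intersections and complements of latent supports. Cancelling a Jacobian determinant by comparing values of an auxiliary variable is standard [8]. The closest precedents for Step 2 are the subspace theorem of Li et al. [9] and the theorem of [4]. Describing indeterminacy through distribution-preserving maps follows Xi and Bloem-Reddy [10]; see also [11]. Gaussian rotations are a classical source of non-identifiability [12, 13]. Our contribution is the counterexamples within the assumptions of [1], the rigidity condition for the uncontrollable blocks, and the resulting short proof.

## 6 Conclusion

The assumptions of [1] identify the reward-relevant state, which is the part used for policy learning there. They do not identify the four blocks. Spanning action contrasts and rigidity restore that conclusion. Two limitations remain. We keep A2, which constrains the estimated model as well as the true one. We also do not determine the weakest replacement for A3 outside the additive Gaussian case.

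## A Theoretical Proofs

### A.1 Proof of Proposition 1

Let $(\varphi_\tau)$ be a family as in the definition of rigidity.

Suppose $d_k=1$. The derivative $\varphi_\tau'$ never vanishes and equals $1$ at $\tau=0$, so each $\varphi_\tau$ is increasing. Hence $G\circ\varphi_\tau=G$, where $G$ is the distribution function of $p_k(\cdot\mid c)$. Since $G$ is strictly increasing on $\mathcal S_k$, we get $\varphi_\tau=\mathrm{id}$.

Suppose the contrasts span. For every context,

$$
p_k(\varphi_\tau(v)\mid c)\,|\det D\varphi_\tau(v)|=p_k(v\mid c).
$$

Dividing two such identities gives $L_k(\varphi_\tau(v))=L_k(v)$, and hence $\nabla L_k(\varphi_\tau(v))\cdot\partial_\tau\varphi_\tau(v)=0$. For each $\tau$, the velocity $\partial_\tau\varphi_\tau$ therefore vanishes on a dense set, and by continuity everywhere. ∎

### A.2 Proof of Theorem 1

We use one elementary fact.

**Lemma 1.** *Let $(u,v)\mapsto(\hat u,\hat v)$ be a diffeomorphism between products of connected open sets, with $\dim u=\dim\hat u$. If $\partial\hat u/\partial v\equiv0$ or $\partial u/\partial\hat v\equiv0$, then $\hat u=\alpha(u)$ for a diffeomorphism $\alpha$.*

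*Proof.* The inverse of a block-triangular matrix with square diagonal blocks is block-triangular, so both derivatives vanish. By connectedness, $\hat u=\alpha(u)$ and $u=\beta(\hat u)$ for smooth maps $\alpha$ and $\beta$. These are mutually inverse. ∎

The three parts of the theorem correspond to three steps.

1. Jacobian supports identify $s$ and $s^r$.
2. Division across actions identifies $s^1$ and $s^3$.
3. Division by a marginal identifies $s^2$ and $s^4$.

**Step 1: identify $s$ and $s^r$.**

Let $j\in\mathcal F_i$. By A2, the unit vector $e_j$ is a linear combination of the vectors $J_f(z^{(l)})_{i,:}$, so

$$
T_{j,:}=e_jT\in\mathbb R_{\hat{\mathcal F}_i}.
$$

Thus $(j,m)\notin\mathcal T$ whenever some row $i$ has $j\in\mathcal F_i$ and $m\notin\hat{\mathcal F}_i$.

Every state coordinate enters $f_1$, and $\hat f_1$ does not involve $\hat\eta$. So the $(s,\eta)$ block of $\mathcal T$ is empty. Every coordinate of $s^r$ enters $f_2$, and $\hat f_2$ does not involve $\hat s^{\bar r}$. So the $(s^r,s^{\bar r})$ block is empty too. Lemma 1, applied with $u=s$ and with $u=s^r$, proves (i).

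**Step 2: identify $s^1$ and $s^3$.**

By Step 1, each context $c=(s_{t-1},a_{t-1})$ corresponds to exactly one context $\hat c=(\hat s_{t-1},a_{t-1})$. The two models give the data the same law. So any union of blocks $x$ that is identified by a diffeomorphism satisfies

$$
\prod_{k\text{ in }x}p_k(s^k\mid c)=\Big|\det\frac{\partial\hat x}{\partial x}\Big|\prod_{k\text{ in }x}\hat p_k(\hat s^k\mid\hat c).\tag{3}
$$

This change-of-variables formula holds almost everywhere, and hence by continuity for every $x$ and every context.

Take two contexts that differ only in the action, and divide the two instances of (3). The determinant cancels, and so do all factors belonging to blocks 2 and 4. Taking logarithms, for $x=s^r$ and for $x=s$, gives

$$
L_1=\hat L_1,\qquad L_1+L_3=\hat L_1+\hat L_3.
$$

Therefore $L_k(s^k)=\hat L_k(\hat s^k)$ for $k=1,3$. Differentiating with respect to any coordinate $\hat s_m$ outside block $k$ gives

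$$
\nabla L_k(s^k)\cdot\frac{\partial s^k}{\partial\hat s_m}=0
$$

for every action contrast. By A3, $\partial s^k/\partial\hat s_m$ vanishes on a dense set, and hence everywhere. Lemma 1 proves (ii).

**Step 3: identify $s^2$ and $s^4$.**

Let $v=s^k$, where either $k=2$ and $u=s^1$, or $k=4$ and $u=(s^r,s^3)$. In both cases $u$ and $(u,v)$ are already identified by diffeomorphisms. So $\hat v=g_u(v)$, where the $g_u$ are diffeomorphisms depending smoothly on $u$. Dividing (3) for $(u,v)$ by (3) for $u$ gives

$$
p_k(v\mid c)=|\det Dg_u(v)|\;\hat p_k(g_u(v)\mid\hat c).
$$

Thus every $g_u$ carries $p_k(\cdot\mid c)$ to the same law $\hat p_k(\cdot\mid\hat c)$.

Join any two values of $u$ by a smooth path $u(\tau)$, $\tau\in\mathbb R$, with one of them at $\tau=0$. The maps $g_{u(0)}^{-1}\circ g_{u(\tau)}$ preserve every $p_k(\cdot\mid c)$, so by A4 they are the identity. Hence $g_u$ does not depend on $u$, which proves (iii). ∎

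### A.3 Proof of Proposition 2

All our estimated models arise by relabelling the true state. Let $\hat s=H(s)$ be a diffeomorphism that identifies $s^r$, and suppose the process $H(s_t)$ has a transition law of the form (1). Put $\hat f(\hat s,\eta)=f(H^{-1}(\hat s),\eta)$, and keep the same actions and rewards. The result is an estimated model that produces exactly the same data.

**Part (a).** Fix $0<\gamma<1$ and $3\times3$ matrices $A,B,D$ with $\|A\|<1$. Put $b=(1,1,0)^\top$, $w=(1,1,1)^\top$ and $M=I+ww^\top$. Define processes $x_t,y_t\in\mathbb R^3$ by

$$
\begin{aligned}
x_t&=Ax_{t-1}+ba_{t-1}+\varepsilon_t, & o_t&=(Mx_t,My_t),\\
y_t&=Bx_{t-1}+Dy_{t-1}+ba_{t-1}+\varepsilon'_t,\qquad & r_t&=w^\top(I-\gamma A)x_t+\xi_t.
\end{aligned}
$$

The initial values, scalar actions and noises are independent standard Gaussians. Summing the discounted rewards gives $R_t=w^\top x_t+\eta_t$, where $\eta_t$ is a nondegenerate Gaussian independent of $(x_t,y_t)$.

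Let $s^r=\operatorname{arsinh}x$ and $s^{\bar r}=\operatorname{arsinh}y$, coordinatewise. In each triple, the first two coordinates form the controllable block and the third forms the uncontrollable block. Then (1) and (2) hold, and $f$ is a diffeomorphism of $\mathbb R^7$. Blocks 2 and 4 are scalar, so A4 holds by Proposition 1.

Let

$$
Q=\frac13\begin{pmatrix}1&2&-2\\2&1&2\\-2&2&1\end{pmatrix}.
$$

Then $Q=Q^\top=Q^{-1}$ and $Qb=b$. Also,

$$
Qw=\frac13\begin{pmatrix}1\\5\\1\end{pmatrix},\qquad
MQ=\frac13\begin{pmatrix}2&7&-1\\3&6&3\\-1&7&2\end{pmatrix}.
$$

Set $\hat s=\operatorname{arsinh}(Qx,Qy)$. The pair $(Qx,Qy)$ obeys the same equations as $(x,y)$, with the same $b$ and standard Gaussian noise. The parameters $A,B,D,w,M$ become $QAQ,\ QBQ,\ QDQ,\ Qw,\ MQ$. So this is an estimated model.

We verify A2. None of $M,MQ,w,Qw$ has a zero entry, so

$$
\mathcal F_i=\hat{\mathcal F}_i=
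\begin{cases}
\{1,2,3\},& i=1,2,3,\\
\{4,5,6\},& i=4,5,6,\\
\{1,2,3,7\},& i=7.
\end{cases}
$$

The nonzero entries of a row of $J_f$ are nonzero multiples of distinct functions among $\cosh z_1,\dots,\cosh z_6,1$. These functions are linearly independent, so the values of row $i$ span $\mathbb R_{\mathcal F_i}$. The map $z\mapsto\hat z$ is its own inverse, and its Jacobian has the support of $T=\operatorname{diag}(Q,Q,1)$. Right multiplication by $T$ preserves each $\mathbb R_{\mathcal F_i}$, so A2 holds. The reading with row subscript $j$ also holds, because $\mathcal F_j\subseteq\mathcal F_i$ whenever $j\in\mathcal F_i$.

Both models also label their coordinates correctly according to the dependence criteria in Propositions 1–3 of [1]:

- Given $(a_{t-1},a_t,s^r_{t-1})$, the covariance of $x_{i,t}$ with $R_t$ is $w_i\ne0$, and $y_t$ is independent of $R_t$.
- Given $s_{t-1}$, the covariance of $x_{i,t}$ or $y_{i,t}$ with $a_{t-1}$ is $b_i$.

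The variables $x,y,a,R$ are jointly Gaussian, so these covariances decide dependence. The same statements hold in the estimated model, with $Qw$ in place of $w$.

Since $Q$ has no zero entry, $\hat s^1$ depends on $s^2$, and $\hat s^2$ depends on $s^1$. The same holds for blocks 3 and 4. Hence no block is identified.

**Part (b).** Define $x_t\in\mathbb R^2$ and $r_t$ as in (a), now with a $2\times2$ matrix $A$, $b=(1,0)^\top$ and $w=(1,1)^\top$. Put $(s^1,s^2)=\operatorname{arsinh}x$. For any smooth functions $m$ and $\sigma>0$, let

$$
s^3_t=m(s_{t-1})+a_{t-1}+\varepsilon'_t\in\mathbb R,\qquad
s^4_t=\sigma(s_{t-1})\,\varepsilon''_t\in\mathbb R^2,\qquad o_t=s_t,
$$

with independent standard Gaussian noises. A1 holds. The action contrasts of blocks 1 and 3 have derivatives $(a-a')\cosh s^1$ and $a-a'$, so A3 holds.

Let $H$ rotate $s^4$ through the angle $s^1$ and fix the other blocks. Given the context and those blocks, $\hat s^4$ still has law $N(0,\sigma^2I)$. So $H$ defines an estimated model.

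The Jacobians of $H$ and $H^{-1}$ have the same support. Let $T$ be any matrix with support $\mathcal T$.

- For an observation row $i$, we have $J_f(z)_{i,:}=e_i$ and $\mathcal F_i=\{i\}$. Since $\hat f_1=H^{-1}$, the row $T_{i,:}$ has support $\hat{\mathcal F}_i$.
- The return row of $J_f$ is $(\cosh s^1,\cosh s^2,0,0,0,1)$, and its values span $\mathbb R_{\{1,2,6\}}$. Rows 1, 2 and 6 of $T$ have only diagonal entries, and $\hat f_2=f_2$.

So A2 holds under both readings. However, $\hat s^4$ depends on $s^1$, so neither $s^4$ nor $s^{\bar r}$ is identified.

**Unions of blocks.** The pair in (a) excludes every union that contains exactly one of $s^1,s^2$ or exactly one of $s^3,s^4$. The pair in (b) excludes $s^{\bar r}$. This leaves $s^r$ and $s$, which are identified by Theorem 1(i). ∎

### A.4 Proof of Proposition 3

We use the relabelling described at the start of A.3.

**Part (a).** Take a nontrivial family $(\varphi_\tau)$ witnessing the failure of rigidity, and a smooth surjection $\theta:\mathcal S_1\to\mathbb R$. Put $\hat s^k=\varphi_{\theta(s^1)}(s^k)$ and fix the other blocks. This map is a diffeomorphism that identifies $s^r$. Given the context and the other blocks, $\hat s^k$ has law $p_k(\cdot\mid c)$, so the form (1) is preserved. Since $\varphi_0=\mathrm{id}$ and some $\varphi_\tau\neq\mathrm{id}$, the block $\hat s^k$ is not a function of $s^k$.

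**Part (b).** After linear changes within blocks $k$ and $k+1$, we may assume that both noise covariances are the identity. The gradients of the action contrasts are then the vectors $m_k(s,a)-m_k(s,a')$. They lie in a hyperplane, so after an orthogonal change within block $k$, the first coordinate of $m_k$ does not depend on the action.

Exchange this coordinate of block $k$ with the first coordinate of block $k+1$. The noise remains standard Gaussian, and the mean of block $k+1$ remains free of the action. The exchange takes place within $s^r$ or within $s^{\bar r}$, so $s^r$ is identified and the form (1) is preserved. The new block $k$ is not a function of the old one. ∎
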